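# Exponential stability of elastic transmission systems with a laminated Kelvin–Voigt damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the longitudinal vibrations of a clamped beam made of two segments of constant stiffness, with Kelvin–Voigt damping on a set $E$ compactly contained in the first segment. The damping coefficient lies between two positive constants on $E$ and vanishes elsewhere. When $E$ is an interval, the decay is known to be only polynomial. We prove that for every $s>1/2$ there is a set $E$, whose boundary has upper box dimension at most $s$, for which the semigroup is exponentially stable. We also prove that the semigroup is never exponentially stable when this dimension is at most $1/2$. Both proofs work in the frequency domain. The first uses a self-similar laminate, and the second a causality estimate for the reflection coefficient.

## 1 Introduction

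In a Kelvin–Voigt material the stress is the sum of an elastic term and a term proportional to the strain rate. The second term dissipates energy, but it also makes the material almost rigid at high frequencies. A viscoelastic patch therefore reflects short longitudinal waves almost completely.

The known remedy is to let the viscosity tend to zero at the edge of the patch, which requires a continuum of materials. Here the materials are fixed, and only their arrangement may be chosen.

Let $0<\alpha<\beta<l<L$. The longitudinal displacement of a clamped beam with a transmission point at $l$ satisfies
$$
\begin{cases}
\ddot u-(pu'+D_a\dot u')'=0&\text{in }\big((0,l)\cup(l,L)\big)\times(0,+\infty),\\
u(l^-,t)=u(l^+,t),\quad p_1u'(l^-,t)=p_2u'(l^+,t)&\text{for }t>0,\\
u(0,t)=u(L,t)=0&\text{for }t>0,\\
u(\cdot,0)=u^0,\quad \dot u(\cdot,0)=u^1&\text{on }(0,L).
\end{cases}\tag{1.1}
$$
Throughout the paper, $p$ equals a constant $p_1>0$ on $(0,l)$ and a constant $p_2>0$ on $(l,L)$. The damping is $D_a=a\chi_E$, where $a\in L^\infty(0,L)$, $a\ge c_0>0$, and $E\subset[\alpha,\beta]$ is a measurable set of positive measure. The points of $\partial E$ are the interfaces between elastic and viscoelastic material. We measure their abundance by the upper box dimension
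$$\dim\partial E=\limsup_{\delta\to0}\frac{\log \mathcal N(\delta)}{\log(1/\delta)},$$
where $\mathcal N(\delta)$ is the least number of intervals of length $\delta$ covering $\partial E$.

The energy of a regular solution satisfies
$$\frac{d}{dt}\,\frac12\int_0^L\big(|\dot u|^2+p|u'|^2\big)\,dx=-\int_Ea|\dot u'|^2\,dx .$$
For an interval $E$, Liu and Liu [LL1] showed that the longitudinal motion is not exponentially stable, although the transversal motion is; see also [CLL]. Polynomial decay was proved in [LR]. Hassine [H] treated the transmission problem (1.1), obtained the rate $t^{-2}$ for data in the domain of the generator, and gave an example where this rate is optimal. For related optimality results see [AMSVZ, GNW].

This leads to our question: can the same viscoelastic material be distributed inside $[\alpha,\beta]$ so that (1.1) becomes exponentially stable, and how many interfaces does this take? We show that it can, and that **exponential stability is achievable with $\dim\partial E\le s$ if and only if $s>1/2$.**

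Exponential stability of strings is known for damping that vanishes regularly at the interface [LL2, Z], down to linear vanishing [LZ]. For the profile $x^\nu$ with $0<\nu<1$, the rate $t^{-(2-\nu)/(1-\nu)}$ was obtained in [HLZ]. In higher dimensions, logarithmic and polynomial rates for discontinuous damping were proved in [AHR, BS]. We know of no earlier exponentially stable string whose only damping is a local Kelvin–Voigt coefficient bounded below wherever it is nonzero.

We use the Gearhart–Prüss theorem [P]: a contraction semigroup on a Hilbert space is exponentially stable if and only if the resolvent of its generator exists and is uniformly bounded on $i\mathbb R$. Several other ideas are borrowed. Our laminate imitates the power-law profiles of acoustic black holes [K]. Accumulating layers tuned to different frequencies were used by Castro and Zuazua [CZ], for the opposite purpose of trapping waves. Observing solutions over a frequency-dependent length is a device from subordinacy theory [JL]. The negative result is in the spirit of the causality bounds of Fano and Rozanov [F, R], and its last step is an argument of Logvinenko–Sereda type [LS].

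In Section 2 we construct the laminate and prove exponential stability. In Section 3 we prove that exponential stability fails when $\dim\partial E\le1/2$.

## 2 An exponentially stable laminate

Rescaling time, we assume $p_1=1$; this does not change $E$. The letters $c,C$ denote positive constants, and $A\asymp B$ means $cB\le A\le CB$.

Let $\mathcal H=H_0^1(0,L)\times L^2(0,L)$, with $\|(u,v)\|^2=\int_0^L(p|u'|^2+|v|^2)\,dx$. Write $T=pu'+D_av'$ for the stress, and define
$$\mathcal A(u,v)=(v,T'),\qquad \mathcal D(\mathcal A)=\{(u,v)\in\mathcal H:\ v\in H_0^1(0,L),\ T\in H^1(0,L)\}.$$
Then (1.1) is the evolution equation associated with $\mathcal A$.

**Proposition 2.1.** *The operator $\mathcal A$ generates a contraction semigroup on $\mathcal H$, and its resolvent set contains $i\mathbb R$.*

**Proof.** Integration by parts gives
$$\operatorname{Re}\langle\mathcal A(u,v),(u,v)\rangle=-\int_Ea|v'|^2 .\tag{2.1}$$
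For $\operatorname{Re}z\ge0$, the equation $(z-\mathcal A)(u,v)=(f,g)$ means that $v=zu-f$ and
$$\int_0^L(p+zD_a)u'\bar\psi'+z^2u\bar\psi=\int_0^LD_af'\bar\psi'+(g+zf)\bar\psi\qquad\text{for all }\psi\in H_0^1 .$$
The form on the left is coercive for $z\ge0$. Hence $\mathcal A$ is invertible and the Lumer–Phillips theorem applies.

For $z=i\lambda\ne0$ the form is a compact perturbation of a coercive one, so it suffices to prove uniqueness. If $f=g=0$, then (2.1) gives $u'=v'=0$ almost everywhere on $E$. Thus $u$ is a multiple of $\sin\lambda x$ on $(0,l)$. Since $|E|>0$, this multiple is zero, and so $u=0$ on $(0,L)$. ∎

**Theorem 2.1.** *Let $1/2<s<1$. There is a compact set $E\subset[\alpha,\beta]$ of positive measure, with $\dim\partial E\le s$, which has the following property. For all constants $p_1,p_2>0$ and all $a\in L^\infty$ with $a\ge c_0>0$, there are $C,c>0$ such that*
$$\|e^{t\mathcal A}\|\le Ce^{-ct}\qquad\text{for all }t\ge0 .$$

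**Proof.** We first construct $E$. Choose an integer $m\ge2$ so large that $\vartheta=m/(m-1)$ satisfies $2\vartheta^3(1-s)<1$. For a small $d_1>0$, put
$$d_{j+1}=d_j^{\vartheta},\qquad x_j=2\sum_{n\ge j}d_n,\qquad N_j=\lceil d_j/d_{j+3}^2\rceil,\qquad\varepsilon_j=d_j/N_j .$$
We may assume that $d_{j+1}\le d_j/2$ and $x_j\le4d_j<1$. Note that $\frac12d_{j+3}^2\le\varepsilon_j\le d_{j+3}^2$.

Divide the *layer* $J_j=[x_{j+1},x_j]$ into $2N_j$ *cells* of length $\varepsilon_j$, labelled from left to right
$$N_j,\dots,2,1,1,2,\dots,N_j .$$
In each cell with label $k$, take the subinterval with the same left endpoint and length $\varepsilon_j(k/N_j)^{2m}$. Let $\mathcal S_1$ be the family of increasing affine maps from $U=[-2,1]$ onto these subintervals. Let $\mathcal S$ consist of their finite compositions, including the identity, and write $r_S$ for the ratio of $S$. For $d_1$ small enough,
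$$\sum_{S\in\mathcal S_1}r_S^s\le2\sum_jN_j\varepsilon_j^s\le4\sum_jd_j^{\,1-2\vartheta^3(1-s)}<1.\tag{2.2}$$

For $S\in\mathcal S$, call $B_S=S((-2,-1))$ a *block* and $G_S=S((-1,0))$ a *gap*. All blocks and gaps are pairwise disjoint. The gaps will be elastic and everything else viscoelastic. Set
$$F=\bigcup_{S\in\mathcal S}G_S,\qquad \gamma=\frac{\beta-\alpha}2,\qquad E=\big\{\alpha+\gamma x,\ \beta-\gamma x:\ x\in[0,1]\setminus F\big\}.$$
The set $E$ is compact and has positive measure. We have $F\cap S(U)=S(F)$ for all $S\in\mathcal S$. Writing $|F|=3\kappa^2$, where $\frac13\le\kappa^2\le\frac23$, we see that $F$ occupies the fraction $\kappa^2(k/N_j)^{2m}$ of a cell with label $k$.

To estimate the dimension, consider the intervals $(-2,-1)$, $(-1,0)$, $(x_1,1)$ and the interiors of the unused parts of the cells. Their images under $\mathcal S$ are disjoint open intervals that do not meet $\partial F$. By (2.2), they cover $U$ up to a null set, and their lengths $\ell_n$ satisfy $\sum\ell_n^s<\infty$. The $\delta$-neighbourhood of $\partial F$ in $U$ therefore has measure at most
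$$\sum_n\min(\ell_n,2\delta)\le C\delta^{1-s}.\tag{2.3}$$
Hence $\dim\partial E\le s$.

We shall reduce the resolvent equation to the system
$$T'=\lambda w+h_1,\qquad w'=-\lambda\chi_FT+h_2,\qquad\lambda>0.\tag{2.4}$$
Write $y=(T,w)$ and $h=(h_1,h_2)$. We need three lemmas, whose constants depend only on $m$ and $d_1$. The first is a discrete Liouville–Green estimate. It shows that a layer amplifies the stress near its centre, while its total transfer matrix stays bounded.

**Lemma 2.1.** *There is $\phi_0\in(0,1]$ such that the following holds if $\lambda\varepsilon_j\le\phi_0$ and $h=0$. Put $\xi_j=\min\{1,(\lambda d_j)^{-1/(m+1)}\}$. On each cell of $J_j$ with label $k$,*
$$\omega|T|^2+\omega^{-1}|w|^2\asymp|y(x_{j+1})|^2,\qquad\text{where }\ \omega=\max\{k/N_j,\xi_j\}^m .$$
*In particular $|y(x_j)|\asymp|y(x_{j+1})|$.*

**Proof.** We omit the index $j$, and we may assume that $y$ is real. On a cell with label $k$, put
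$$\zeta=\zeta_k=(k/N)^m,\qquad\phi=\phi_k=\kappa\lambda\varepsilon\zeta_k,\qquad Y=\big((\kappa\zeta)^{1/2}T,\ (\kappa\zeta)^{-1/2}w\big).$$
On the copy of $U$ in this cell, parametrized by $t\in U$, the system reads
$$\frac{dY_1}{dt}=\frac{\phi\zeta^2}{3}Y_2,\qquad\frac{dY_2}{dt}=-\frac{\phi}{|F|}\chi_F(t)Y_1 .$$
Across the rest of the cell, $Y_2$ is constant and $Y_1$ changes by $\phi(1-\zeta^2)Y_2$. Thus $|Y|$ varies by a bounded factor within a cell. The transfer matrix $A$ of the cell is a smooth function of $(\phi,\zeta)\in[0,1]^2$, and
$$\det A=1,\qquad A=I+\phi\begin{pmatrix}0&1\\-1&0\end{pmatrix}+O(\phi^2).\tag{2.5}$$

We follow each half of the layer from the centre outwards. On the left half this replaces $A$ by $A^{-1}$, and changing the sign of $Y_2$ restores (2.5). So one argument covers both halves.

The quadratic form $H(Y)=\phi^{-1}\det(AY,Y)$ is invariant under $A$. Its coefficients are smooth in $(\phi,\zeta)$, and it equals $|Y|^2$ at $\phi=0$. Choose $\phi_0$ so that $|H(Y)-|Y|^2|\le\frac14|Y|^2$ for $\phi\le\phi_0$.

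Let $A_k,H_k$ correspond to the cell $k$, and let $Y^k$ be the value of $Y$ at its inner endpoint. Then
$$Y^{k+1}=\operatorname{diag}(e^{\delta_k},e^{-\delta_k})A_kY^k,\qquad\delta_k=\tfrac m2\log(1+1/k).$$
We have $\phi_k\le\zeta_k$, and the increments of both sequences are $O(\zeta_k/k)$. With $Y=Y^k$, it follows that
$$
\begin{aligned}
H_{k+1}(Y^{k+1})&=H_k(Y)+\tfrac mk(Y_1^2-Y_2^2)+O(k^{-2}+\zeta_k/k)|Y|^2,\\
Y_1^{k+1}Y_2^{k+1}&=Y_1Y_2-\phi_k(Y_1^2-Y_2^2)+O(\phi_k^2)|Y|^2 .
\end{aligned}
$$
Put $b_k=m/(k\phi_k)$ and $W_k=H_k(Y^k)+b_kY_1^kY_2^k$. The sequence $b_k$ decreases. For the labels with $b_k\le1$ we have $W_k\asymp|Y^k|^2\asymp|Y^{k+1}|^2$. The leading terms above cancel, so
$$|\log W_{k+1}-\log W_k|\le C\big(k^{-2}+\zeta_k/k+b_k-b_{k+1}\big).$$
The right side has a uniformly bounded sum, because $\sum_{k\le N}\zeta_k/k\le1$. Thus all these $|Y^k|$ are comparable. Since $k\phi_k=\kappa\lambda d(k/N)^{m+1}$, these labels satisfy $k/N\ge\xi$, and so $\omega=\zeta_k$.

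The labels with $b_k>1$ include $k=1$ and satisfy $k/N\le C\xi$. Hence $\omega\asymp\xi^m$ on these central cells, and also on the next cell if there is one. The logarithmic derivative of $\xi^mT^2+\xi^{-m}w^2$ is bounded in modulus by $\lambda(\xi^m+\xi^{-m}\chi_F)$. The integral of this bound over the central cells is at most $C\lambda d\xi^{m+1}\le C$.

Consequently $\omega T^2+\omega^{-1}w^2$ has comparable values throughout the layer. Finally, $\omega=1$ at both ends. ∎

**Lemma 2.2.** *There is $\lambda_*\ge1$ such that for every $\lambda\ge\lambda_*$ one can find $X=X(\lambda)\in(0,1)$ with the following properties. Every gap meeting $(0,X)$ has length less than $1/\lambda$, and every solution of (2.4) satisfies*
$$|y(0)|^2\le C\Big(\int_{(0,X)\setminus F}|T|^2+\int_0^X|h|^2\Big).$$

**Proof.** Choose $j$ with $d_{j+1}^{-2}\le\lambda<d_{j+2}^{-2}$. If $\lambda_*$ is large, then $\lambda\varepsilon_n\le(d_{j+3}/d_{j+2})^2\le\phi_0$ for all $n\ge j$.

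Put $\eta_n=d_n^{1/(m-1)}$. Then $\eta_n^m=d_n\eta_n=d_{n+1}$, so $\lambda d_n\eta_n^{m+1}=\lambda d_{n+1}^2$. Therefore
$$\xi_j\le\eta_j,\qquad\xi_n\ge\eta_n\quad\text{for }n>j .$$
Let $I$ be the union of the cells in the left half of $J_j$ with $\eta_j\le k/N_j\le2\eta_j$, and let $X$ be its right endpoint. A gap meeting $(0,X)$ has length at most $\varepsilon_n/3$ for some $n\ge j$, which proves the first assertion.

Suppose first that $h=0$ and $|y(0)|=1$. We claim that
$$\int_0^X|y|^2\le C,\qquad\int_{I\setminus F}|T|^2\ge c.\tag{2.6}$$

Fix an integer $q$ with $\vartheta^q\ge2$. Then $\lambda x_{j+q+2}\le4\lambda d_{j+2}^2\le4$, so $|y|\asymp1$ on $[0,x_{j+q+2}]$ by Gronwall's inequality. Apply Lemma 2.1 successively to the $q+2$ layers $J_{j+q+1},\dots,J_j$. In each of them the weight is at least $\max\{k/N_n,\eta_n\}^m$ on $J_n\cap(0,X)$. Hence
$$\int_{J_n\cap(0,X)}|y|^2\le Cd_n\int_0^1\max\{t,\eta_n\}^{-m}dt\le Cd_n\eta_n^{1-m}=C.$$
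This is the first half of (2.6).

For the second half, put $\omega=d_{j+1}$. Then $|I|\asymp\omega$ and $\lambda^{-1}\le\omega^2$, and on $I$ we have $\omega|T|^2+\omega^{-1}|w|^2\asymp1$. On each cell of $I$, the oscillation of $T$ is at most $C\lambda\varepsilon_j\omega^{1/2}\le C\omega^{1/2}$, and $F$ occupies a fraction at most $\min\{2/3,C\omega^2\}$. With $\Theta=\omega^2+\int_{I\setminus F}|T|^2$, we obtain
$$\int_I|T|^2\le C\Theta,\qquad\int_{I\cap F}|T|^2\le C\omega^2\Theta,\qquad\int_I|w|^2\le C\omega^2.$$
Take a cutoff $0\le\psi\le1$ supported in $I$, equal to $1$ on its middle half, with $|\psi'|\le C/\omega$. Integrating $(\psi T\bar w)'$ gives
$$\int\psi|w|^2\le\int_{I\cap F}|T|^2+\frac C{\lambda\omega}\int_I|Tw|\le C\omega^2(\Theta+\Theta^{1/2}).$$
Consequently
$$c\le\int\psi\,(|T|^2+\omega^{-2}|w|^2)\le C(\Theta+\Theta^{1/2}).$$
Since $\omega\to0$ as $\lambda\to\infty$, (2.6) follows after increasing $\lambda_*$.

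For general $h$, let $\Phi$ be the fundamental matrix with $\Phi(0)$ the identity. Since $\det\Phi=1$, we have $\|\Phi^{-1}\|=\|\Phi\|$. Variation of constants and the first half of (2.6) give
$$\|y-\Phi y(0)\|_{L^2(0,X)}\le\|\Phi\|_{L^2(0,X)}^2\|h\|_{L^2(0,X)}\le C\|h\|_{L^2(0,X)}.$$
Applying the second half of (2.6) to $\Phi y(0)$ completes the proof. ∎

Each gap could itself trap waves. Self-similarity prevents this.

**Lemma 2.3.** *For $\lambda\ge\lambda_*$, every solution of (2.4) on $(0,1)$ satisfies*
$$|y(0)|^2+\int_0^1|T|^2\le C\Big(\int_{(0,1)\setminus F}|T|^2+\int_0^1|h|^2\Big).$$

**Proof.** Lemma 2.2 bounds $y(0)$. Let $S\in\mathcal S$ be different from the identity. Then $y\circ S$ solves (2.4) on $U$, with frequency $\lambda r_S$ and source $r_S\,h\circ S$.

Call the gap $G_S$ *long* if $\lambda r_S\ge\lambda_*$. In this case put $K_S=S\big((0,X(\lambda r_S))\big)$. The homogeneous flow on a gap is a rotation, so Lemma 2.2 and $r_S\le1$ give
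$$\int_{G_S}|T|^2\le C\Big(\int_{K_S\setminus F}|T|^2+\int_{G_S\cup K_S}|h|^2\Big).\tag{2.7}$$
The interval $K_S$ starts at the right endpoint of $G_S$. It meets only gaps of length less than $1/\lambda$, and hence no long gap. Thus the sets $G_S\cup K_S$ are pairwise disjoint.

Suppose now that $\lambda r_S<\lambda_*$. In the rescaled variable, the pair $(T,\lambda r_Sw)$ solves a system with uniformly bounded coefficients. On $(-2,-1)$ we have
$$T(t)=T(-1)+(t+1)\lambda r_Sw(-1)+O\big(\|h\|_{L^2(-2,-1)}\big).$$
So the value of this pair at $-1$ is bounded by the norms of $T$ and $h$ in $L^2(-2,-1)$. Using Gronwall's inequality on $(-1,0)$ and scaling back, we get
$$\int_{G_S}|T|^2\le C\Big(\int_{B_S}|T|^2+\int_{B_S\cup G_S}|h|^2\Big).\tag{2.8}$$
The sets $B_S\cup G_S$ are pairwise disjoint, and the blocks do not meet $F$. Summing (2.7) and (2.8) proves the lemma. ∎

We now bound the resolvent. By Proposition 2.1 and complex conjugation, it suffices to consider $\lambda\ge\max\{1,\lambda_*/\gamma\}$. Let $(i\lambda-\mathcal A)(u,v)=(f,g)$, that is,
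$$i\lambda u-v=f,\qquad i\lambda v-T'=g,\tag{2.9}$$
and put $\mathcal E=\|(f,g)\|\,\|(u,v)\|+\|(f,g)\|^2$. From (2.1) and (2.9) we get $\int_E(|v'|^2+|T|^2)\le C\mathcal E$. With $w=iv$,
$$T'=\lambda w+h_1,\qquad w'=-\lambda p^{-1}\chi_{E^c}T+h_2,$$
where $h=(-g,\ iv'\chi_E-if'\chi_{E^c})$ satisfies $\|h\|_{L^2}^2\le C\mathcal E$.

Apply Lemma 2.3, at frequency $\gamma\lambda$, to $(T,w)(\alpha+\gamma x)$ and to $(T,-w)(\beta-\gamma x)$. This gives
$$|y(\alpha)|^2+|y(\beta)|^2+\int_\alpha^\beta|T|^2\le C\mathcal E .$$
On each of $(0,\alpha)$, $(\beta,l)$ and $(l,L)$, the homogeneous flow preserves $p^{-1}|T|^2+|w|^2$. Since $y$ is continuous, $\|T\|_{L^2(0,L)}^2\le C\mathcal E$. From $pu'=T-D_av'$ we then get $\|u'\|_{L^2}^2\le C\mathcal E$.

Finally, multiply the second equation of (2.9) by $\bar v/\lambda$ and integrate by parts:
$$\|v\|_{L^2}^2\le\|T\|_{L^2}\big(\|u'\|_{L^2}+\|f'\|_{L^2}\big)+\|g\|_{L^2}\|v\|_{L^2}\le C\mathcal E .$$
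Thus $\|(u,v)\|\le C\|(f,g)\|$, and the Gearhart–Prüss theorem proves Theorem 2.1. ∎

## 3 Lack of exponential stability

We return to an arbitrary measurable set $E\subset[\alpha,\beta]$ of positive measure, and keep the normalization $p_1=1$.

**Theorem 3.1.** *Let $p$, $a$ and $E$ satisfy the assumptions following (1.1). If $\dim\partial E\le1/2$, then $e^{t\mathcal A}$ is not exponentially stable.*

**Proof.** Suppose that the semigroup is exponentially stable. We shall compare the beam with one in which the viscoelastic material to the left of a point $X$ has been made rigid. All constants below are independent of $X$ and of the frequency.

For $0\le X\le l$ and $\operatorname{Re}z\ge0$, consider
$$T'=zv,\qquad v'=z\rho_XT,\qquad\rho_X=\begin{cases}0&\text{on }E\cap(0,X),\\(p+zD_a)^{-1}&\text{elsewhere}.\end{cases}\tag{3.1}$$
The case $X=0$ is the original beam. Every solution satisfies
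$$(\operatorname{Re}T\bar v)'=\operatorname{Re}(z)|v|^2+\operatorname{Re}(z\rho_X)|T|^2\ge0.\tag{3.2}$$
A nonzero solution with $v(L)=0$ therefore has $\operatorname{Re}T\bar v\le0$ everywhere. In particular $T-v\neq0$ and $|T+v|\le|T-v|$. We denote it by $(T_X,v_X)$ when it is normalized by $T_X(0)-v_X(0)=2$, and write
$$T_X(0)=r_X(z)+1,\qquad v_X(0)=r_X(z)-1,\qquad\tau_X(\mu)=1-|r_X(i\mu)|^2\in[0,1].$$
Thus $r_X$ is the reflection coefficient and $\tau_X$ is the absorbed fraction of energy. The functions $T_X,v_X,r_X$ are holomorphic in $z$ and continuous up to the imaginary axis. For $z=i\mu$, (3.2) shows that $-\operatorname{Re}T_X\bar v_X=\tau_X$ on $[0,X]$.

Let $(P,Q)$ solve
$$P'=zQ,\qquad Q'=z\chi_{E^c}P,\qquad P(0)=Q(0)=1$$
on $[0,l]$. Put $Z=P/Q$ and $M(x)=|E\cap(0,x)|$. For $z=\sigma>0$ we have $Z'=\sigma(1-\chi_{E^c}Z^2)$, and hence
$$1\le Z(x,\sigma)\le1+\sigma M(x).\tag{3.3}$$
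Finally, we write
$$\Pi_\sigma(\mu)=\frac{\sigma}{\pi(\sigma^2+\mu^2)},\qquad\langle\varphi\rangle_\sigma=\int_{\mathbb R}\varphi\,\Pi_\sigma\,d\mu ,$$
where functions of $z$ are evaluated at $z=i\mu$. The argument rests on three lemmas.

**Lemma 3.1.** *For $\sigma>0$ and $0\le X\le l$,*
$$\langle\tau_X|P(X)|^2\rangle_\sigma\le4Z(X,\sigma),\qquad\langle\tau_X|Q(X)|^2\rangle_\sigma\le\frac4{Z(X,\sigma)},\tag{3.4}$$
$$\langle|\tau_0-\tau_X|\rangle_\sigma\le\frac4{c_0}\int_{E\cap(0,X)}Z(x,\sigma)\,dx.\tag{3.5}$$

**Proof.** Let $(P_X,Q_X)$ solve (3.1) with initial value $(1,1)$. It equals $(P,Q)$ on $[0,X]$, and $\operatorname{Re}P_X\bar Q_X\ge1$ by (3.2). The Wronskian $T_XQ_X-v_XP_X$ equals $2$. Multiplying its conjugate by $P_XT_X$ and by $-Q_Xv_X$, we find
$$
\begin{aligned}
2\operatorname{Re}(P_XT_X)&=|T_X|^2\operatorname{Re}P_X\bar Q_X-|P_X|^2\operatorname{Re}T_X\bar v_X,\\
2\operatorname{Re}(-Q_Xv_X)&=|v_X|^2\operatorname{Re}P_X\bar Q_X-|Q_X|^2\operatorname{Re}T_X\bar v_X .
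\end{aligned}
$$
Each right side is a sum of two nonnegative terms. The left sides are thus nonnegative harmonic functions of $z$, and they dominate the Poisson integrals of their boundary values.

At $z=\sigma$, the real numbers $T_XQ_X$ and $-v_XP_X$ have sum $2$ and nonnegative product, so both lie in $[0,2]$. Hence
$$P_XT_X\le2P_X/Q_X,\qquad-Q_Xv_X\le2Q_X/P_X .$$
Taking $x=X$ proves (3.4).

Moreover $(P_X/Q_X)'=\sigma\big(1-\rho_X(P_X/Q_X)^2\big)$ and $\rho_X\ge\chi_{E^c}$ on $(0,l)$. By comparison, $P_X/Q_X\le Z$ there, and therefore
$$\langle|T_X(x)|^2\rangle_\sigma\le4Z(x,\sigma)\qquad\text{for all }x,X\in[0,l].$$
Integrate the identity $(T_Xv_0-T_0v_X)'=z(\rho_0-\rho_X)T_0T_X$ over $(0,L)$. Since $|z\rho_0|\le1/c_0$ on $E$, we obtain
$$|\tau_0-\tau_X|\le2|r_0-r_X|\le\frac1{c_0}\int_{E\cap(0,X)}|T_0T_X|\,dx .$$
The Cauchy–Schwarz inequality now gives (3.5). ∎

The next lemma is the only place where we use exponential stability directly.

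**Lemma 3.2.** *There are $R,c>0$ such that $\int_{\mu-R}^{\mu+R}\tau_0\ge c$ for every $\mu\in\mathbb R$.*

**Proof.** Let $z=i\mu$ with $|\mu|\ge1$. Fix a smooth $\psi$ supported in $[0,\alpha)$ with $\psi(0)=1$, and put
$$\tilde v=v_0-v_0(0)\psi e^{i\mu x},\qquad\tilde u=\tilde v/(i\mu).$$
Then $(\tilde u,\tilde v)\in\mathcal D(\mathcal A)$ and
$$(i\mu-\mathcal A)(\tilde u,\tilde v)=\Big(0,\ v_0(0)\big(2\psi'+\psi''/(i\mu)\big)e^{i\mu x}\Big).$$
The resolvent is bounded, so $\|(\tilde u,\tilde v)\|\le C|v_0(0)|$. On $(0,\alpha)$ we have $|T_0-v_0|=2$ and $\tilde u'-\tilde v=T_0-v_0+O(|v_0(0)|)$. Hence
$$|1-r_0(i\mu)|=|v_0(0)|\ge c\qquad\text{for }|\mu|\ge1 .$$

For general $z$, we have $(T_0\pm v_0)'=\pm z(T_0\pm v_0)$ on $(0,\alpha)$, so $|r_0(z)|\le e^{-2\alpha\operatorname{Re}z}$. Thus $G=(1+r_0)/(1-r_0)$ has positive real part, tends to $1$ as $z\to+\infty$, and satisfies $\operatorname{Re}G(1+i\mu)\ge\tanh\alpha$.

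By the Herglotz representation, $\operatorname{Re}G$ is the Poisson integral of a locally finite positive measure. On $|\mu|>1$ this measure has density $\tau_0/|1-r_0|^2\le C\tau_0$. It follows that $\Pi_1*\tau_0\ge c$ for large $|\mu|$. Since $\Pi_1*\tau_0$ is continuous and positive, such a bound holds on all of $\mathbb R$. As $\tau_0\le1$, discarding the tails of $\Pi_1$ proves the lemma. ∎

By (3.3) and (3.5), making $E\cap(0,X)$ rigid has little effect at frequencies well below $M(X)^{-2}$. To include the endpoint $\dim\partial E=1/2$, we must improve the exponent $2$.

**Lemma 3.3.** *There is $\eta\in(0,1/3)$ such that, if $M=M(X)>0$ is small enough and $\sigma_*=M^{-2-\eta}$, then*
$$\langle|\tau_0-\tau_X|\rangle_\sigma\le C\min\{1,(\sigma/\sigma_*)^{2/3}\}\qquad\text{for all }\sigma\ge1/M .$$

**Proof.** Let $\chi_\sigma$ be the characteristic function of $[-\sigma,\sigma]$. Lemma 3.2 gives $\theta\in(0,1)$ with $\langle\chi_\sigma\tau_0\rangle_\sigma\ge2\theta$ for $\sigma\ge R$. By (3.3) and (3.5), there is $c_1\in(0,1)$ such that, for small $M$,
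$$\langle\chi_\sigma\tau_x\rangle_\sigma\ge\theta\qquad\text{if }x\le X\text{ and }M^{-1}\le\sigma\le c_1M^{-2}.\tag{3.6}$$

The function $Z(x,\cdot)$ has positive real part on the closed right half-plane, and $\operatorname{Re}Z=|Q|^{-2}$ on the imaginary axis. Hence $Z(x,\sigma)=b\sigma+\langle|Q(x)|^{-2}\rangle_\sigma$ for some $b=b(x)\ge0$. Since
$$\Pi_\sigma-\sigma\partial_\sigma\Pi_\sigma=\frac{2\sigma^2}{\sigma^2+\mu^2}\Pi_\sigma\ge\chi_\sigma\Pi_\sigma,$$
the Cauchy–Schwarz inequality, $\tau_x\le1$ and (3.4) give
$$Z-\sigma\partial_\sigma Z\ge\langle\chi_\sigma|Q|^{-2}\rangle_\sigma\ge\tfrac14\langle\chi_\sigma\tau_x\rangle_\sigma^2\,Z .$$
Put $\eta=\theta^2/4$. Then $Z/\sigma$ is nonincreasing in $\sigma$, and $\sigma\partial_\sigma Z\le(1-\eta)Z$ in the range (3.6). Starting from $Z(x,1/M)\le2$, we obtain in that range
$$MZ\le2M(\sigma M)^{1-\eta}\le2M^{2/3+\eta}(\sigma M)^{2/3}\le2(\sigma/\sigma_*)^{2/3}.$$
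For $\sigma\ge c_1M^{-2}$, the first of these inequalities at $c_1M^{-2}$ and the monotonicity of $Z/\sigma$ give $MZ\le C\sigma/\sigma_*$. The lemma follows from (3.5) and $|\tau_0-\tau_X|\le1$. ∎

We can now reach a contradiction. Fix $s$ with $\frac12<s<\frac{1+\eta}{2+\eta}$. The continuous function $M(\cdot)$ takes all small positive values, so we may choose $X$ with $M=M(X)\to0^+$. Set $\sigma=\sigma_*^{1-s}$. Then
$$\sigma M=M^{1-(2+\eta)(1-s)}\longrightarrow+\infty .\tag{3.7}$$
On $2^{n-1}\sigma\le|\mu|\le2^n\sigma$ we have $\Pi_\sigma\le C2^{-n}\Pi_{2^n\sigma}$. Since $1/3<s<1$, Lemma 3.3 gives
$$\big\langle(1+|\mu|)^s|\tau_0-\tau_X|\big\rangle_\sigma\le C\sigma\sum_{n\ge0}(2^n\sigma)^{s-1}\min\{1,(2^n\sigma/\sigma_*)^{2/3}\}\le C\sigma\sigma_*^{s-1}=C.\tag{3.8}$$

The hypothesis on $\partial E$ enters through the growth of the entire function $P(X,\cdot)$. Fix $s'\in(1/2,s)$. For $|z|\ge2$, divide $[0,X]$ by a grid of mesh $1/|z|$. At most $C|z|^{s'}$ grid intervals meet $\partial E$, and each has a transfer matrix of norm at most $e$. The others merge into at most $C|z|^{s'}$ intervals, each contained in $E$ or in $E^c$. For such an interval $I$, the norm is at most $1+L|z|$ in the first case and $e^{|I||\operatorname{Re}z|}$ in the second. Writing $\ell(x)=x-M(x)$, we conclude that the subharmonic function
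$$\Psi(z)=\log^+\frac{|P(X,z)|}{\sqrt{1+\sigma M}}$$
satisfies
$$\Psi(z)\le\ell(X)|\operatorname{Re}z|+C(1+|z|)^s\qquad\text{for all }z\in\mathbb C.\tag{3.9}$$
Put $\varphi(\mu)=\Psi(i\mu)$. Since $s<1$, the Phragmén–Lindelöf principle in each half-plane gives
$$\Psi(\xi+i\mu)\le\ell(X)|\xi|+(\Pi_{|\xi|}*\varphi)(\mu)\qquad\text{for }\xi\ne0.\tag{3.10}$$

We first bound $\langle\varphi\rangle_\sigma$ from below. At $z=\sigma$ we have $P\ge Q$ by (3.3), so $Q(x)\ge e^{\sigma\ell(x)}$. Therefore
$$\big(e^{-\sigma\ell}(P+Q)\big)'=\sigma\chi_Ee^{-\sigma\ell}Q\ge\sigma\chi_E ,$$
which gives $P(X,\sigma)\ge e^{\sigma\ell(X)}(1+\sigma M/2)$. By (3.10) and (3.7),
$$\langle\varphi\rangle_\sigma\ge\tfrac12\log(1+\sigma M)-\log2\longrightarrow+\infty.\tag{3.11}$$

We next bound it from above. We have $\varphi\le|P(X)|^2/(1+\sigma M)$, and $\varphi\le C(1+|\mu|)^s$ by (3.9). Thus (3.3), (3.4) and (3.8) yield
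$$\langle\tau_0\varphi\rangle_\sigma\le\langle\tau_X\varphi\rangle_\sigma+\langle|\tau_0-\tau_X|\varphi\rangle_\sigma\le C.\tag{3.12}$$

It remains to remove the weight $\tau_0$. The mean value inequality on unit discs and (3.10) give
$$\varphi\le L+K*\varphi,\qquad K(\mu)=\frac1\pi\iint_{\xi^2+t^2<1}\Pi_{|\xi|}(\mu+t)\,d\xi\,dt.\tag{3.13}$$
The kernel $K$ is an even probability density, bounded below on $[-R,R]$ by a positive constant. From $\Pi_{|\xi|}*\Pi_\sigma=\Pi_{\sigma+|\xi|}$ we get $K*\Pi_\sigma\le(1+C/\sigma)\Pi_\sigma$. Lemma 3.2 gives $K*(\tau_0\Pi_\sigma)\ge2c_2\Pi_\sigma$ for $\sigma\ge R$, with some $c_2>0$. For large $\sigma$, therefore,
$$K*\big((1-\tau_0)\Pi_\sigma\big)\le(1-c_2)\Pi_\sigma .$$
Multiplying (3.13) by $(1-\tau_0)\Pi_\sigma$ and integrating, we obtain
$$\langle\varphi\rangle_\sigma-\langle\tau_0\varphi\rangle_\sigma\le L+(1-c_2)\langle\varphi\rangle_\sigma .$$
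All terms are finite by (3.9). Hence (3.12) implies $\langle\varphi\rangle_\sigma\le C$, which contradicts (3.11). ∎

The threshold can also be read from the thicknesses of the pieces. Suppose that, up to a null set, $[\alpha,\beta]$ is a disjoint union of elastic and viscoelastic open intervals with lengths $\ell_n$. Changing $E$ by a null set does not change $\mathcal A$, so we may take $E$ to be the union of the viscoelastic intervals. The estimate (2.3) and Theorem 3.1 then exclude exponential stability whenever $\sum\ell_n^{1/2}<\infty$. For every $s>1/2$, on the other hand, Section 2 gives an exponentially stable arrangement with $\sum\ell_n^s<\infty$.

## References

[AHR] K. Ammari, F. Hassine and L. Robbiano, Stabilization for the wave equation with singular Kelvin–Voigt damping, *Arch. Ration. Mech. Anal.* 236 (2020), 577–601.

[AMSVZ] M. Alves, J. Muñoz Rivera, M. Sepúlveda, O. Vera Villagrán and M. Zegarra Garay, The asymptotic behavior of the linear transmission problem in viscoelasticity, *Math. Nachr.* 287 (2014), 483–497.

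[BS] N. Burq and C. Sun, Decay for the Kelvin–Voigt damped wave equation: piecewise smooth damping, *J. Lond. Math. Soc.* 106 (2022), 446–483.

[CLL] S. Chen, K. Liu and Z. Liu, Spectrum and stability for elastic systems with global or local Kelvin–Voigt damping, *SIAM J. Appl. Math.* 59 (1998), 651–668.

[CZ] C. Castro and E. Zuazua, Concentration and lack of observability of waves in highly heterogeneous media, *Arch. Ration. Mech. Anal.* 164 (2002), 39–72.

[F] R. M. Fano, Theoretical limitations on the broadband matching of arbitrary impedances, *J. Franklin Inst.* 249 (1950), 57–83 and 139–154.

[GNW] M. Ghader, R. Nasser and A. Wehbe, Optimal polynomial stability of a string with locally distributed Kelvin–Voigt damping and nonsmooth coefficient at the interface, *Math. Methods Appl. Sci.* 44 (2021), 2096–2110.

[H] F. Hassine, Stability of elastic transmission systems with a local Kelvin–Voigt damping, arXiv:1812.05923.

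[HLZ] Z.-J. Han, Z. Liu and Q. Zhang, Sharp stability of a string with local degenerate Kelvin–Voigt damping, *Z. Angew. Math. Mech.* 102 (2022), e202100602.

[JL] S. Jitomirskaya and Y. Last, Power-law subordinacy and singular spectra I. Half-line operators, *Acta Math.* 183 (1999), 171–189.

[K] V. V. Krylov, Acoustic black holes: recent developments in the theory and applications, *IEEE Trans. Ultrason. Ferroelectr. Freq. Control* 61 (2014), 1296–1306.

[LL1] K. Liu and Z. Liu, Exponential decay of energy of the Euler–Bernoulli beam with locally distributed Kelvin–Voigt damping, *SIAM J. Control Optim.* 36 (1998), 1086–1098.

[LL2] K. Liu and Z. Liu, Exponential decay of energy of vibrating strings with local viscoelasticity, *Z. Angew. Math. Phys.* 53 (2002), 265–280.

[LR] Z. Liu and B. Rao, Characterization of polynomial decay rate for the solution of linear evolution equation, *Z. Angew. Math. Phys.* 56 (2005), 630–644.

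[LS] V. N. Logvinenko and Yu. F. Sereda, Equivalent norms in spaces of entire functions of exponential type, *Teor. Funktsii Funktsional. Anal. i Prilozhen.* 20 (1974), 102–111.

[LZ] Z. Liu and Q. Zhang, Stability of a string with local Kelvin–Voigt damping and nonsmooth coefficient at interface, *SIAM J. Control Optim.* 54 (2016), 1859–1871.

[P] J. Prüss, On the spectrum of $C_0$-semigroups, *Trans. Amer. Math. Soc.* 284 (1984), 847–857.

[R] K. N. Rozanov, Ultimate thickness to bandwidth ratio of radar absorbers, *IEEE Trans. Antennas Propag.* 48 (2000), 1230–1234.

[Z] Q. Zhang, Exponential stability of an elastic string with local Kelvin–Voigt damping, *Z. Angew. Math. Phys.* 61 (2010), 1009–1015.
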